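# Members Can Matter Exponentially More Than Width: Separating Ensembles from Fixed-Feature Softmax Models in Selective Classification

Claude

*Autonomous unpublished manuscript*

## Abstract

A selective classifier answers only on inputs where it is confident. Ensembles do this well, but existing theory for random-feature models suggests that one wider model can replace them. We construct binary tasks on which this replacement is exponentially expensive. An ensemble of $M$ narrow linear random-feature models, trained independently with cross-entropy, has selective risk $O(2^{-M})$ at coverage $1/2$. A single model that is linear in $p$ task-independent features and uses its softmax as confidence has selective risk $\Omega(1/p)$ on most of these tasks, up to exponentially large $p$. This holds for every feature map and every way of training the weights, including distillation with unlimited data. For two-layer random-feature networks of polynomial width, the lower bound improves to a constant. The gap is invisible in accuracy, since each member already attains the Bayes error.

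## 1 Introduction

Deep Ensemble [1] averages the predictive probabilities of independently trained models. It is a strong method for selective classification [2, 3]. The paper [4] attributes this strength to ambiguous samples, on which the members diverge. Under assumptions on the members' predictions, it proves that the ensemble beats a member at sufficiently low coverage.

An ensemble is $M$ times larger than a member, so that comparison does not show whether the gain comes from ensembling or from size. Appendix D.2 of [4] tests this on CIFAR-10. Four VGG-16s and one VGG-16 of twice the width have similar accuracy. Their areas under the risk-coverage curve, however, are $49.3\times10^{-4}$ and $89.2\times10^{-4}$. Could more width, or a better training objective, always close such a gap at moderate cost?

We show that the answer is no for softmax models with fixed features. This class includes random-feature networks and linearized networks of any depth. On an explicit family of tasks with size parameter $v$, we prove the following.

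- **The ensemble's risk decays exponentially.** With $M\le v$ linear members of width $O(v)$, trained long enough, the excess selective risk at coverage $\phi$ is $O(2^{-M}/\phi)$ (Theorem 1). Agreement on definite samples and divergence on ambiguous samples are derived from training.
- **A single model's risk decays at most polynomially.** For any $p\le2^{v/4}$ fixed features and most tasks, every choice of weights has selective risk $\Omega(1/p)$ at coverage $1/2$ (Theorem 2).
- **For standard features, polynomial width leaves a constant risk.** Two-layer random-feature networks of width at most $v^k$ have selective risk at least $c_k>0$ at that coverage (Theorem 3). Thus a number of members independent of $v$ beats all of them.

The lower bounds require fixed features and softmax confidence. Section 5 shows that neither restriction can be removed on these tasks.

## 2 Related Work

**Ensembles versus larger models.** Abe et al. [5] find empirically that larger models reproduce many benefits of ensembles. Chirkova et al. [6] find benefits from splitting a fixed parameter budget. In theory, Dern et al. [7] prove that an infinite ensemble of overparameterized random-feature regressors equals one infinitely wide regressor. Ruben et al. [8] use deterministic risk estimates to show that splitting a feature budget increases the optimally tuned squared error. Our members use the linear Gaussian random features of [8]. Our results are consistent with both papers, whose theorems concern averaged raw outputs. Such averaging also fails on our tasks (Proposition 1). We know of no earlier exponential separation in selective risk that holds for all feature maps and all training rules.

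**Techniques.** Spectral lower bounds for fixed features appear in [9, 10]. There the label is hard to predict, whereas here a linear function predicts it optimally and only the confidence is hard. We borrow three further ideas: derivative inequalities from the polynomial method [11], the transfer from degree to dimension [12], and volumetric spanners [13, 14]. The conditional Gaussian law of a random-feature predictor away from its training data is also known [15].

## 3 Problem Formulation

Labels are $y\in\{\pm1\}$. A selective classifier has a prediction and a confidence score. It accepts inputs whose confidence exceeds a threshold, and breaks ties at random to reach a given *coverage* $\phi\in(0,1]$. Its *selective risk* $R(\phi)$ is its error probability conditional on acceptance. Thus $\phi R(\phi)$ is the probability of an accepted error.

**Single model.** A *softmax response* (SR) model with logit $f$ predicts $\operatorname{sign}f(x)$, with $\operatorname{sign}0=1$. Its confidence is increasing in $|f(x)|$, so we threshold $|f(x)|$ directly. Its selective risk is denoted by $R_f$.

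The model has *fixed features* if $f(x)=\langle a,\Phi(x)\rangle$ for a measurable map $\Phi$ chosen independently of the task. Random feature maps are covered by conditioning. The weights $a$ may depend on the task in any way.

**Ensemble.** All members receive the same $n$ i.i.d. training samples $(x_i,y_i)$. Member $m$ has width $q=16n$ and logit
$$f_m(x)=\langle a_m,U_mx\rangle .$$
The matrices $U_m\in\mathbb R^{q\times d}$ have independent $N(0,1)$ entries and are frozen. Starting from zero, $a_m$ takes $T$ gradient steps on $\sum_i\log(1+e^{-y_if_m(x_i)})$ with step size $1/\sum_i\|U_mx_i\|^2$.

The ensemble averages the probabilities $\pi_m(y|x)=1/(1+e^{-yf_m(x)})$ and predicts the more probable class. Its confidence $\kappa_E$ is the larger averaged probability, and its selective risk is $R_E$.

## 4 Analysis

### 4.1 The Tasks

Let $v$ be a large multiple of 4, and put $\gamma=v^{-3}$ and $I=[v^{-2},1)$. Terms $o(1)$ tend to zero as $v\to\infty$.

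A task is a matrix $A\in\mathbb R^{d\times v}$, drawn with independent $N(0,1/v)$ entries. To generate a sample, independently draw a uniform sign $s$, a uniform $g\in\{\pm1\}^v$, noise $\xi\sim N(0,I_d)$, and a severity $\tau$. Set
$$z=\sqrt{1-\tau^2}\,Ag+\tau\xi,\qquad x=z+\gamma se_1. \tag{1}$$
The severity and the label are as follows.

| Sample type | Probability | Severity $\tau$ | Label $y$ | Conditional law |
|---|---|---|---|---|
| definite | 1/2 | $0$ | $s$ | $\nu$ |
| ambiguous | 1/4 | uniform on $I$ | independent fair sign | $\lambda$ |
| ambiguous | 1/4 | $1$ | independent fair sign | $\mu$ |

A definite sample is a faint signal on a low-dimensional background. An ambiguous sample has been corrupted by noise of unknown strength. The law $\nu$ has finite support, and $\mu$ does not depend on $A$. We write $\|\cdot\|_\lambda$ and $\|\cdot\|_\mu$ for the $L^2$ norms.

Every classifier errs on half of the ambiguous mass that it accepts. Hence the optimal selective risk is
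$$R^*(\phi)=\frac{(\phi-1/2)_+}{2\phi}.$$
In particular, $R^*(1/2)=0$ and the Bayes error is $1/4$. Write $\Delta(f)=R_f(1)-1/4$ for the excess classification error of $f$.

### 4.2 Selective Risk of the Ensemble

Throughout this subsection,
$$n\ge C_0v,\qquad d\ge n^4,\qquad M\le v,\qquad T\ge T_0(v,n,d), \tag{2}$$
where $C_0$ is a large absolute constant and $T_0$ is sufficiently large.

Let $V$ be the span of $e_1$, the columns of $A$, and the noise vectors $\xi_i$ of the ambiguous training samples. It contains all training inputs and has dimension at most $2n$. Call member $m$ *regular* if both of the following hold:

1. $\frac12\sqrt q\,\|u\|\le\|U_mu\|\le2\sqrt q\,\|u\|$ for all $u\in V$.
2. $yf_m(x)\ge\log(2M)$ for every definite $(x,y)$, whether or not it was seen in training.

**Lemma 1.** *With probability $1-o(1)$, all members are regular.*

**Lemma 2.** *Given the task and the trained members, let $B$ be the probability that a test sample is ambiguous and all $f_m(x)$ have the same nonzero sign. Then*
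$$\mathbb E\big[B\,\mathbf 1\{\text{all members are regular}\}\big]\le2^{1-M}.$$

**Theorem 1.** *Assume (2) and let $\delta\in(0,1)$. With probability at least $1-\delta-o(1)$ over the task, the training set and the members, every member attains the Bayes error and*
$$R_E(\phi)\le R^*(\phi)+\frac{2^{-M}}{\delta\phi}\qquad\text{for all }\phi\in(0,1].$$

The members themselves rank their inputs badly.

**Proposition 1.** *If $f(x)=\langle w,x\rangle$ attains the Bayes error, then $R_f(\phi)=1/2$ for all $\phi\le1/2-1/v$.*

This applies to each regular member and to the average of their logits. Averaging probabilities is therefore essential in Theorem 1.

### 4.3 Selective Risk of a Single Model

Agreement among members compares a logit with its spread across members. This ratio is almost unaffected by the severity. A single logit must instead compensate for an unknown severity, and fixed features allow only an essentially polynomial dependence on it. The following lemma makes this precise.

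**Lemma 3.** *Let $\Psi$ map $\mathbb R^d$ into a separable Hilbert space, with $\mathbb E_\mu\|\Psi\|^2\le1$. There is a random variable $r=r(A)\ge0$ with $\mathbb Er^2\le v^42^{-v/2}$ such that, almost surely, every $f=\langle a,\Psi\rangle$ satisfies*
$$\mathbb E_\nu[yf(x)]\le\frac{\|f\|_\lambda}{v}+r\|a\|. \tag{3}$$

Up to the last term, logits on ambiguous samples are $v$ times larger than the mean margin on definite samples. A low selective risk requires the opposite order.

**Lemma 4.** *Let $0<\delta\le1/4$ and $\varepsilon\le\delta/8$. Suppose that $\phi R_f(\phi)\le\varepsilon$ at a coverage satisfying*
$$\phi\ge\min\{\Delta(f),1/4\}+\delta. \tag{4}$$
*Then a positive multiple of $f$, again denoted by $f$, satisfies*
$$\begin{gathered}\nu(yf\ge1)-\nu(yf<0)\ge\delta,\qquad \nu(yf<-1)\le2\varepsilon,\\ \lambda(|f|>1)\le8\varepsilon,\qquad \mu(|f|>1)\le8\varepsilon .\end{gathered} \tag{5}$$
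*If the threshold $t$ is positive, this multiple is $f/t$.*

Condition (4) holds for every model at $\phi=1/2$. For a model with the Bayes error, it holds at all $\phi\ge\delta$.

Statements (3) and (5) do not yet conflict, because a model could place huge logits on a tiny set. We show that it can do so only to an extent limited by its dimension.

**Theorem 2.** *Let $0<\delta\le1/4$, $v\ge v_0(\delta)$ and $1\le p\le2^{v/4}$. The input dimension $d$ is arbitrary.*

*(a) Fix any $\Phi:\mathbb R^d\to\mathbb R^p$. With probability at least $1-\delta$ over the task, every SR model $f=\langle a,\Phi\rangle$ and every coverage satisfying (4) obey*
$$\phi R_f(\phi)>\frac{\delta^2}{128\,p}.$$

*(b) Fix instead any map $\Phi$ into the unit ball of a separable Hilbert space. The same conclusion holds for those models and coverages whose threshold $t>0$ satisfies $\|a\|^2\le pt^2$.*

Part (b) covers infinitely wide models, with the squared weight norm in place of the width. For standard nonlinear features, huge logits on tiny sets can be ruled out altogether.

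**Theorem 3.** *Fix $k\ge1$, $0<\delta\le1/4$, and a continuous activation $\sigma$ of polynomial growth, such as ReLU. Let $p\le v^k$. Independently of $A$, choose biases $b_j\in[-1,1]$ and unit vectors $u_j$ with $|\langle u_i,u_j\rangle|\le v^{-1/2}$ for $i\ne j$. There is $c=c(k,\sigma,\delta)>0$ such that, with probability $1-o(1)$ over the task, every SR model*
$$f(x)=a_0+\sum_{j=1}^pa_j\,\sigma(\langle u_j,x\rangle+b_j) \tag{6}$$
*has $\phi R_f(\phi)>c$ at every coverage satisfying (4).*

When $d\ge v^2$, independent uniform directions violate the inner-product condition with probability at most $p^2e^{-v/2}=o(1)$.

### 4.4 The Separation

**Corollary 1.** *Let $v$ be large, $n=\lceil C_0v\rceil$, $d=n^4$, $T\ge T_0$ and $2^{-v/4}\le\varepsilon<1/2$.*

1. *With probability at least $0.9$, an ensemble with $O(v\log(1/\varepsilon))$ trained weights has $R_E(1/2)\le\varepsilon$.*
2. *For any fixed feature map with $p\le1/(6400\varepsilon)$, with probability at least $0.9$ no SR model on these features has $R_f(1/2)\le\varepsilon$.*

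*Proof.* Use Theorem 1 with $\delta=0.05$ and $M=\lceil\log_2(40/\varepsilon)\rceil$. Use Theorem 2 with $\delta=0.1$. □

At $\varepsilon=2^{-v/4}$, the ensemble has $O(v^2)$ trained weights and $O(v^6)$ frozen ones. A single model needs $2^{\Omega(v)}$ features.

## 5 Discussion

Appendix D.2 of [4] observes that a wide model can match an ensemble's accuracy without matching its selective risk. For fixed-feature SR models, we have shown that this can be a limit of representation. On our tasks, no change of loss, regularization, temperature or distillation method removes it.

Both restrictions on the single model are needed.

- **Fixed features.** The ensemble predicts and ranks inputs exactly as the SR model $\sum_m(\pi_m(1|x)-1/2)$ does. This is a small network with a trained hidden layer.
- **Softmax confidence.** The squared distance from $x$ to $\operatorname{span}(A,e_1)$ identifies the ambiguous samples. A separate rejection head on $O(d^2)$ quadratic features can therefore be optimal.

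Our tasks are constructed, and we do not claim that image or text data exhibit a gap of this size. We give no bound on $T_0$. We also do not know whether the rate $1/p$ in Theorem 2 is attained.

## A Proofs

### A.1 Proof of Lemma 1

**Step 1. Three events of probability $1-o(1)$.**

Firstly, for a unit $b\in\mathbb R^v$, the variable $\langle b,g\rangle$ is symmetric, with variance 1 and fourth moment at most 3. By the Paley–Zygmund inequality, the event $\{\tau=0,\ y\langle b,g\rangle\le-1/2\}$ has probability at least $3/64$. These events form a class of VC dimension at most $v+1$. By the $\varepsilon$-net theorem [16], $n\ge C_0v$ samples hit all of them with probability $1-o(1)$.

Secondly, let $W$ have as columns those of $\sqrt vA$, the vector $\sqrt d\,e_1$, and the $\xi_i$ of the ambiguous training samples. Then $\mathbb E\|W^\top W/d-\mathrm{Id}\|_F^2\le8n^2/d=o(1)$. So with probability $1-o(1)$, the least singular value of $W$ is at least $\sqrt d/2$.

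Thirdly, the singular values of a standard Gaussian $q\times\ell$ matrix lie in $\sqrt q\pm(\sqrt\ell+u)$ except with probability $2e^{-u^2/2}$ [17]. Since $\dim V\le q/8$, condition 1 of regularity holds for all $M\le v$ members with probability $1-o(1)$.

**Step 2. The maximum-margin solution is exact on all definite samples.**

Assume these events and fix a member $U=U_m$. Every system $W^\top U^\top h=\beta$ has a solution with
$$\|h\|\le4\|\beta\|/\sqrt{qd}. \tag{A.1}$$
In particular, the training set is separable. Let $\hat a$ minimize $\|a\|$ subject to $y_i\langle a,Ux_i\rangle\ge1$ for all $i$. Put
$$w=U^\top\hat a,\qquad b=A^\top w,\qquad \gamma w_1=1+\eta .$$
The margin of a definite sample is $1+\eta+y\langle b,g\rangle$. The first event therefore gives $\|b\|\le2\eta$.

Suppose that $\eta>0$. Use (A.1) to choose $h$ such that $w'=U^\top h$ satisfies
$$A^\top w'=-b,\qquad w'_1=0,\qquad\langle w',\xi_i\rangle=3\eta\sqrt v\,y_i/\tau_i\quad\text{for ambiguous }i.$$
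Under $\hat a+h$, every definite margin equals $1+\eta$. Every ambiguous training margin is at least $1-\sqrt v\|b\|+3\eta\sqrt v\ge1+\eta$. Thus $(\hat a+h)/(1+\eta)$ is feasible.

Since $\tau_i\ge v^{-2}$, we have $\|W^\top w'\|\le5\eta\,n^{1/2}v^{5/2}$. Hence (A.1) and $d\ge n^4$ give $\|h\|\le20\eta v/\sqrt q$. On the other hand, $1\le\gamma w_1\le2\gamma\sqrt q\|\hat a\|$. Therefore
$$\|h\|\le40\gamma v\,\eta\|\hat a\|<\eta\|\hat a\|.$$
So the new feasible point has smaller norm than $\hat a$, a contradiction. Hence $\eta=0$ and $b=0$, and every definite sample has margin exactly 1.

**Step 3. Gradient descent.**

On separable data, gradient descent on the logistic loss with our step size satisfies $a(T)/\log T\to\hat a$ [18, Theorem 3]. There are finitely many definite samples, so their smallest margin tends to infinity. It thus stays above $\log(2v)$ after some finite random time. Choose $T_0$ so that, on the events of Step 1, this time exceeds $T_0$ with probability at most $v^{-2}$ for each member. A union bound finishes the proof. □

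### A.2 Proof of Lemma 2

Condition on $A$ and on the training set, including its latent variables. Let $\Pi$ be the orthogonal projection onto $V$, and put $\Pi^\perp=\mathrm{Id}-\Pi$. Both $a_m$ and the regularity of member $m$ are determined by $U_m\Pi$, which is independent of $U_m\Pi^\perp$.

Fix an ambiguous test sample. By Gaussian concentration, except with probability $2e^{-2n}$ over $\xi$,
$$1+\|\Pi\xi\|\le4\sqrt n,\qquad\|\Pi^\perp\xi\|\ge n^2/2. \tag{A.2}$$
Given $U_m\Pi$, the logit $f_m(x)$ is Gaussian with mean $\langle a_m,U_m\Pi x\rangle$ and standard deviation $\tau\|a_m\|\|\Pi^\perp\xi\|$.

Suppose that the member is regular, and put $w=U_m^\top a_m$. Correctness on all definite samples gives $|\langle w,Ag\rangle|\le\gamma w_1\le2\gamma\sqrt q\|a_m\|$. Since $2\gamma\le\tau$, the absolute value of the mean is at most
$$2\sqrt q\,\|a_m\|\,(2\gamma+\tau\|\Pi\xi\|)\le2\sqrt q\,\|a_m\|\,\tau(1+\|\Pi\xi\|).$$
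Under (A.2), this is at most $64/n$ standard deviations. Thus, for either sign, the probability that the member is regular and its logit has that sign is at most $1/2+26/n$.

The members are conditionally independent. So the probability that all are regular and share a sign is at most
$$2(1/2+26/n)^M+2e^{-2n}\le4\cdot2^{-M},$$
where we use $M\le n/C_0$. A test sample is ambiguous with probability $1/2$, which gives the lemma. □

### A.3 Proofs of Theorem 1 and Proposition 1

*Proof of Theorem 1.* By Lemmas 1 and 2 and Markov's inequality, with probability at least $1-\delta-o(1)$ all members are regular and $B\le2^{1-M}/\delta$.

Put $\theta=1-1/(2M)$. On definite samples, all members are correct and $\kappa_E\ge2M/(2M+1)>\theta$. On any input with $\kappa_E>\theta$, each member gives the other class probability below $1/2$. So all logits there have the same nonzero sign.

If the threshold exceeds $\theta$, the accepted ambiguous mass is at most $B$. Otherwise, all definite samples are accepted and that mass is $\phi-1/2$. Hence
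$$\phi R_E(\phi)\le\tfrac12\max\{B,\phi-1/2\}\le\phi R^*(\phi)+2^{-M}/\delta .\qquad\square$$

*Proof of Proposition 1.* Correctness on definite samples implies $w_1>0$ and $|\langle w,Ag\rangle|\le\gamma w_1$ for all $g$. So $|f|\le2\gamma w_1$ on definite samples.

On an ambiguous sample, given $(g,s,\tau)$, the logit is Gaussian with standard deviation $\tau\|w\|\ge v^{-2}w_1$. It lies in $[-2\gamma w_1,2\gamma w_1]$ with probability at most $2/v$. Thus the most confident mass $1/2-1/v$ is entirely ambiguous. □

### A.4 Proof of Lemma 3

Firstly, we describe how the mean of a fixed function depends on the task and the severity.

**Lemma A.1.** *Let $h$ be a Hilbert-valued function in $L^2(N(0,I_d))$, with Hermite components $h_\ell$ of degree $\ell$. Put $H_\ell(A)=\mathbb E_gh_\ell(Ag)$. For each $\tau\in[0,1]$, with $z$ as in (1),*
$$\mathbb E[h(z)\mid A,\tau]=\sum_{\ell\text{ even}}(1-\tau^2)^{\ell/2}H_\ell(A).$$
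*The terms are orthogonal in $L^2$ over $A$, and $\mathbb E_A\|H_\ell\|^2=\omega_\ell\|h_\ell\|^2$. Here $\omega_\ell\le1$ is nonincreasing in even $\ell$, and $\omega_\ell\le(\ell/(2v))^{\ell/2}$.*

*Proof.* Averaging over $\xi$ applies the Ornstein–Uhlenbeck operator, which multiplies $h_\ell$ by $(1-\tau^2)^{\ell/2}$ [19]. Odd terms vanish by the symmetry $g\mapsto-g$.

For fixed $g$ and $g'$, the vectors $Ag$ and $Ag'$ are standard Gaussian, with coordinatewise correlation $\langle g,g'\rangle/v$. Hence different degrees are orthogonal, and $\omega_\ell=\mathbb E(\langle g,g'\rangle/v)^\ell$ for independent $g,g'$. Monotonicity follows from $|\langle g,g'\rangle|\le v$. Even moments of a sum of random signs are at most the Gaussian ones, so
$$\omega_\ell\le(\ell-1)!!\,v^{-\ell/2}\le(\ell/(2v))^{\ell/2}.\qquad\square$$

**Step 1. The mean signed feature is nearly a polynomial in $\tau$.**

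Let $h(z)=\frac12[\Psi(z+\gamma e_1)-\Psi(z-\gamma e_1)]$. Its squared Gaussian $L^2$ norm is at most $\mathbb E_\mu\|\Psi\|^2\le1$. With $K=v/2$, define
$$D(\tau)=\mathbb E[s\Psi(x)\mid A,\tau]=\mathbb E[h(z)\mid A,\tau],\qquad Q(\tau)=\sum_{\ell<K,\ \ell\text{ even}}(1-\tau^2)^{\ell/2}H_\ell(A).$$
Lemma A.1 gives, for every $\tau$,
$$\mathbb E_A\|D(\tau)-Q(\tau)\|^2\le\omega_K\le2^{-v/2}. \tag{A.3}$$

**Step 2. Noise hides the signal when $\tau\in I$.**

Put $\zeta=\gamma/\tau\le1$. Given $A$ and $\tau$, Bayes' rule gives $\mathbb E[s\mid x,g]=\tanh(\zeta(\zeta s+\xi_1))$. Its second moment is at most $\zeta^2(\zeta^2+1)\le2\zeta^2$. By Cauchy–Schwarz,
$$\tau|\langle a,D(\tau)\rangle|\le\sqrt2\,\gamma\,\mathbb E[f^2\mid A,\tau]^{1/2}. \tag{A.4}$$

**Step 3. Extrapolation to $\tau=0$.**

The polynomial $u(\tau)=\tau\langle a,Q(\tau)\rangle$ is odd and has degree below $K$. Let $\|\cdot\|_I$ be the $L^2$ norm for the uniform law on $I$, and let $S=\max_{[-1,1]}|u|$.

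Expand $u$ in Legendre polynomials, which are bounded by 1 on $[-1,1]$. Since $\sum_{j<K}(2j+1)=K^2$, Cauchy–Schwarz gives
$$S^2\le K^2\int_0^1u^2\,d\tau\le K^2\|u\|_I^2+K^2v^{-2}S^2 .$$
As $K^2v^{-2}=1/4$, we get $S\le(2/\sqrt3)K\|u\|_I$. Bernstein's inequality $|u'(0)|\le\deg(u)\,S$ now yields
$$|\langle a,Q(0)\rangle|=|u'(0)|\le(v^2/3)\|u\|_I .$$
By (A.4), $\|u\|_I\le\sqrt2\gamma\|f\|_\lambda+\|a\|\|D-Q\|_I$. Since $\mathbb E_\nu[yf]=\langle a,D(0)\rangle$, inequality (3) holds with
$$r=\|D(0)-Q(0)\|+(v^2/3)\|D-Q\|_I .$$
This variable does not depend on $a$, and (A.3) gives $\mathbb Er^2\le v^42^{-v/2}$. □

### A.5 Proof of Lemma 4

The accepted mass of misclassified definite samples, plus half of the accepted ambiguous mass, is at most $\varepsilon$. Let $\alpha$ be the $\nu$-probability of being accepted and correct. Then $\alpha\ge2\phi-4\varepsilon$.

The $\nu$-probability of an error is $e=2\Delta(f)$, and also $e\le1-\alpha$. If $\phi\ge\Delta(f)+\delta$, then $\alpha-e\ge2\delta-4\varepsilon$. If $\phi\ge1/4+\delta$, then $\alpha-e\ge2\alpha-1\ge4\delta-8\varepsilon$. In both cases $\alpha-e\ge2\delta-4\varepsilon$.

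If the threshold $t$ is positive, then $\nu(yf\ge t)\ge\alpha$.

If $t=0$, ties are accepted with probability at most $4\varepsilon$, because the accepted ambiguous mass is at most $2\varepsilon$. In that case, replace $t$ by the least nonzero value of $|f|$ on the finite support of $\nu$. Such a value exists because $\alpha>4\varepsilon$. Then $\nu(yf\ge t)\ge\alpha-4\varepsilon$.

In either case,
$$\nu(yf\ge t)-\nu(yf<0)\ge2\delta-8\varepsilon\ge\delta .$$
All inputs with $|f|>t$ are accepted. Since $\nu,\lambda,\mu$ have weights $1/2,1/4,1/4$, the other three bounds in (5) follow for $f/t$. □

### A.6 Proof of Theorem 2

We use the following spanner lemma, with the local-search argument of [14].

**Lemma A.2.** *Every nonempty bounded set $\mathcal A\subset\mathbb R^p$ contains $a_1,\dots,a_{2p}$, not necessarily distinct, such that every $a\in\mathcal A$ equals $\sum_jc_ja_j$ for some $c$ with $\|c\|^2\le3$.*

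*Proof.* Work in the span of $\mathcal A$. Choose the $a_j$ so that the determinant of $\Sigma=\sum_ja_ja_j^\top$ is at least half of its supremum. Since $\sum_ja_j^\top\Sigma^{-1}a_j\le p$, some $j$ has $a_j^\top\Sigma^{-1}a_j\le1/2$.

Replacing this $a_j$ by $a$ multiplies the determinant by at least $\frac12(1+a^\top\Sigma^{-1}a)$. Hence $a^\top\Sigma^{-1}a\le3$. Take $c_j=a_j^\top\Sigma^{-1}a$ for every $j$. □

Put $\varepsilon=\delta^2/(128p)$. By Lemma 4, it suffices to bound the probability that some $f=\langle a,\Phi\rangle$ satisfies (5).

**Step 1. One truncation works for all candidate models.**

Fix $\Lambda<\infty$ and let
$$\mathcal A=\{a:\|a\|\le\Lambda,\ \mu(|\langle a,\Phi\rangle|>1)\le8\varepsilon\}.$$
This set does not depend on the task. Take $a_1,\dots,a_{2p}$ from Lemma A.2 and define
$$G=\{x:|\langle a_j,\Phi(x)\rangle|\le1\text{ for all }j\},\qquad\Psi=\frac{\mathbf 1_G}{\sqrt{2p}}\big(\langle a_j,\Phi\rangle\big)_{j\le2p}.$$
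Then $\mu(G^c)\le16p\varepsilon$ and $\|\Psi\|\le1$. For $a\in\mathcal A$, we have $f\mathbf 1_G=\langle a',\Psi\rangle$ with $\|a'\|\le\sqrt{6p}$. In particular, $|f\mathbf 1_G|\le\sqrt{6p}$.

**Step 2. Two events on the task.**

Averaged over $A$, a definite input has the same law as an input from $\mu$. Thus $\mathbb E_A\nu(G^c)=\mu(G^c)\le\delta^2/8$. Let $r$ be given by Lemma 3 for $\Psi$. By Markov's inequality, with probability at least $1-\delta$,
$$\nu(G^c)\le\delta/4,\qquad r\le v^22^{-v/4}\sqrt{2/\delta}. \tag{A.5}$$

**Step 3. The contradiction.**

Assume (A.5), and suppose that $f$ satisfies (5) with $\|a\|\le\Lambda$. Then $a\in\mathcal A$, and
$$\mathbb E_\nu[yf\mathbf 1_G]\ge\nu(yf\ge1)-\nu(G^c)-\nu(yf<0)-\sqrt{6p}\,\nu(yf<-1)\ge\delta/2 .$$
Also, $\|f\mathbf 1_G\|_\lambda^2\le1+48p\varepsilon\le2$. Lemma 3 and $p\le2^{v/4}$ therefore give
$$\mathbb E_\nu[yf\mathbf 1_G]\le\sqrt2/v+v^22^{-v/8}\sqrt{12/\delta}<\delta/2$$
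for $v\ge v_0(\delta)$. This is a contradiction.

So the tasks that admit such a model with $\|a\|\le\Lambda$ have outer probability at most $\delta$. These sets of tasks increase with $\Lambda$. Letting $\Lambda\to\infty$ proves (a).

For (b), the rescaled model has $\|a\|\le\sqrt p$. Apply Steps 2 and 3 with $G=\mathbb R^d$ and $\Psi=\Phi$. □

### A.7 Proof of Theorem 3

In this subsection, constants $C$ depend only on $k$ and $\sigma$.

**Lemma A.3.** *With probability $1-o(1)$ over $A$, every $f$ of the form (6) satisfies*
$$\|f\|_{L^4(\nu)}+\|f\|_{L^4(\lambda)}+\|f\|_{L^4(\mu)}\le C(\|f\|_\lambda+\|f\|_\mu).$$

*Proof.* It suffices to prove this conditionally on each value of $s$. Put $F(z)=f(z+\gamma se_1)$. It has the form (6) with biases $\beta_j\in[-2,2]$. Below, norms refer to the three corresponding laws of $z$.

Fix an even $L>8k$. Let $h_j$ be the component of $\sigma(\cdot+\beta_j)$ that is orthogonal in $L^2(N(0,1))$ to polynomials of degree at most $2L$. Then
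$$F=P+H,\qquad\deg P\le2L,\qquad H(z)=\sum_{j=1}^pa_jh_j(\langle u_j,z\rangle).$$
If $\sigma$ is a polynomial, enlarge $L$ so that $H=0$ and use only Step 3. Otherwise, compactness of $[-2,2]$ gives $|h_j(t)|\le C(1+|t|)^C$ and $\|h_j\|_2\ge1/C$. Write $\|a\|^2=\sum_{j\ge1}a_j^2$.

**Step 1. We prove $\|a\|\le C\|F\|_\mu$.**

Under $\mu$, the vector $z$ is standard Gaussian, so $H$ is orthogonal to $P$. For $i\neq j$, the inner product of $h_i(\langle u_i,z\rangle)$ and $h_j(\langle u_j,z\rangle)$ has absolute value at most $C|\langle u_i,u_j\rangle|^{2L}\le Cv^{-L}$. Hence
$$\|F\|_\mu^2\ge\|H\|_\mu^2\ge(1/C-Cpv^{-L})\|a\|^2,$$
and $pv^{-L}=o(1)$.

**Step 2. We prove $\|H\|_4\le C\|a\|$ under all three laws.**

Expand $H^4$ into products $W_J(z)=\prod_{i=1}^4h_{j_i}(\langle u_{j_i},z\rangle)$, where $J=(j_1,\dots,j_4)$.

With probability at least $1-pe^{-v/2}$, we have $\|A^\top u_j\|\le2$ for all $j$. Given such an $A$, each $\langle u_j,z\rangle$ is sub-Gaussian with a bounded parameter, uniformly in $\tau$. So $\mathbb E[|W_J|\mid A,\tau]\le C$. The quadruples in which no index occurs exactly once therefore contribute at most $C\|a\|^4$.

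Now let $J$ contain an index $j$ exactly once, and take $z$ to be standard Gaussian. Put $t=\langle u_j,z\rangle$, and let $t'$ collect the other distinct projections in $W_J$. The projection of $u_j$ onto the span of their directions has length $\varrho\le2v^{-1/2}$.

The Hermite part of $W_J$ of degree below $L$ is a polynomial in $(t,t')$. To bound its norm, test $W_J$ against a unit-norm polynomial in $(t,t')$ of degree below $L$. The coefficients of the test polynomial are at most $C$, since the covariance of $(t,t')$ is close to the identity. Each monomial gives a term
$$\mathbb E[t^\ell h_j(t)\,Y(t')],\qquad \ell<L,\quad\|Y\|_2\le C.$$
The function $t^\ell h_j(t)$ is orthogonal to polynomials of degree at most $L$. Conditioning on $t'$ therefore multiplies its $L^2$ norm by at most $\varrho^L$. So the part of $W_J$ of degree below $L$ has norm at most $Cv^{-L/2}$.

By Lemma A.1, for every $\tau$,
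$$\mathbb E_A\big(\mathbb E[W_J\mid A,\tau]\big)^2\le Cv^{-L}+C\omega_L\le Cv^{-L/2}.$$
There are at most $v^{4k}=o(v^{L/2})$ such quadruples. By Jensen's and Markov's inequalities, with probability $1-o(1)$ the sum of their squared means is at most 1 under each of the three laws. By Cauchy–Schwarz, they then contribute at most $\|a\|^4$ to $\mathbb EH^4$, for all $a$ at once.

**Step 3. We prove $\|P\|_4\le C\|P\|_\lambda$ under all three laws.**

For fixed $A$ and $\tau$, $P(z)$ is a polynomial of degree at most $2L$ in independent signs and Gaussians. By hypercontractivity [19], its $L^4$ norm is at most $3^L$ times its $L^2$ norm.

Put $\tau=\sin\vartheta$. Then $\mathbb E[P^2\mid A,\tau]$ is a trigonometric polynomial in $\vartheta$ of degree at most $4L$. All norms on this finite-dimensional space are equivalent. So its maximum is at most $C$ times its average over $\tau\in[1/2,1]$, which is at most $2\|P\|_\lambda^2$.

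Combining the three steps, under each of the three laws,
$$\|F\|_4\le C\|P\|_\lambda+C\|a\|\le C\|F\|_\lambda+C\|a\|\le C(\|F\|_\lambda+\|F\|_\mu).\qquad\square$$

*Proof of Theorem 3.* The functions (6) are continuous and $\mu$ has full support, so $\|\cdot\|_\mu$ is a norm on their span. Let $\Psi$ be an orthonormal basis of this span, divided by $\sqrt{p+1}$. By Lemma 3 and Markov's inequality, with probability $1-o(1)$ every $f$ in the span satisfies
$$\mathbb E_\nu[yf]\le\frac{\|f\|_\lambda}{v}+r\sqrt{p+1}\,\|f\|_\mu\le\frac Nv,\qquad N:=\|f\|_\lambda+\|f\|_\mu. \tag{A.6}$$

Assume (A.6) and the conclusion of Lemma A.3. Suppose that $\phi R_f(\phi)\le c$ at a coverage satisfying (4), where $c=c(k,\sigma,\delta)$ is sufficiently small. Rescale $f$ so that (5) holds with $\varepsilon=c$.

Hölder's inequality and Lemma A.3 give $N\le2+C(8c)^{1/4}N$, so $N\le4$. They also give
$$\mathbb E_\nu[yf]\ge\delta-\|f\|_{L^4(\nu)}(2c)^{3/4}\ge\delta/2 .$$
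For $v>8/\delta$, this contradicts (A.6). □
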